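\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\begin{document}

\title{Robust Almost Everywhere Stability of Stochastic Systems Using a Causal Lyapunov Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study almost everywhere, almost sure stability of smooth discrete-time systems with invertible Jacobian, driven by independent identically distributed noise with finitely many values. We ask when a locally attracting equilibrium keeps this property under all small smooth disturbances that do not anticipate the noise. The answer is given in terms of a causal Lyapunov exponent. This exponent is the limit of the values of finite linear programs, each of which gives a rigorous lower bound. Its positivity is necessary for robust stability in every dimension. It is also sufficient when every stationary regime away from the equilibrium has zero entropy or has a support containing no curve. For such systems, a finite computation certifies robust stability whenever it holds. For diffeomorphisms of the plane no hypothesis on stationary regimes is needed: the equilibrium is robustly stable if and only if it is almost everywhere stable and the exponent is positive. The ordinary Lyapunov exponent cannot play this role, even without disturbances. We construct a $C^\infty$ system in dimension three whose equilibrium has a positive Lyapunov exponent and attracts almost every initial condition with probability one.
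\end{abstract}

\section{Introduction}
Saddles and their stable sets often prevent an equilibrium from attracting every initial condition. Almost everywhere (a.e.) stability, introduced by Rantzer \cite{Rantzer}, allows an exceptional set of measure zero. It was extended to diffusions by van Handel \cite{vanHandel}. In discrete time it is verified by the Lyapunov measure of Vaidya and Mehta \cite{VaidyaMehta}, which Vaidya \cite{Vaidya} carried over to stochastic systems.

The aim of \cite{Vaidya} is a stability certificate that can be computed. The set-oriented method proposed there does not quite provide one. Transience of its Markov matrix proves only coarse stability, which tolerates attractors smaller than a cell. Characterizations by transfer operators or by measurable functions are available in related settings \cite{LorenzettiWeiss,Kordabad}, but they are infinite dimensional. A continuous density can be sought by semidefinite programming \cite{Tripathi}, but a saddle that contracts volume is an obstruction to such densities \cite{AngeliRemarks}. The damped pendulum, which is the first example of \cite{Vaidya}, has such a saddle.

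For deterministic systems, linearization fills this gap. Angeli and Praly \cite{AngeliPraly} proved that a.e. stability of a gradient-like system survives small inputs, in the sense of \cite{AngeliISS}, if its unstable equilibria are isolated and each has an unstable eigenvalue. Related results hold for cascades \cite{Welde}. For a stochastic system whose noise vanishes at a saddle, the natural substitute for the eigenvalue is the top Lyapunov exponent. The known results need more than its positivity. Chemnitz and Engel \cite{ChemnitzEngel} assume a condition that makes the linearization strongly irreducible in the normal directions. Chen, Li and Li \cite{ChenLiLi} exclude neutral directions. Persistence theory \cite{HeningNguyen} uses invariant boundary faces.

In this paper we identify the quantity that governs robust a.e. stability, and we show how to compute it. The \emph{causal Lyapunov exponent} $\lambda_c$ is the smallest growth rate of the Jacobian that can be enforced, away from the equilibrium, by an arbitrarily small disturbance that sees the past and present of the noise. We assume throughout that the maps are smooth with invertible Jacobian, that the noise takes finitely many values, and that the state space is compact. The contributions are as follows.
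\begin{enumerate}
\item A set-oriented discretization with mesh $h$, applied to the state together with an orthonormal frame, gives linear programs with value $\lambda_h$. We prove $\lambda_h-Ch\le\lambda_c$ and $\lambda_h\to\lambda_c$ (Theorem \ref{th:approx}).
\item For a locally attracting equilibrium, robust a.e. stability implies $\lambda_h>Ch$ for small $h$. The converse holds in every dimension if each stationary regime away from the equilibrium has zero entropy or has no curve in its support. This covers gradient-like systems and horseshoes. For arbitrary planar diffeomorphisms, robust a.e. stability is equivalent to a.e. stability together with $\lambda_h>Ch$ (Theorem \ref{th:main}).
\item A positive Lyapunov exponent does not make an equilibrium repel almost every trajectory. On a slab in $\R^3$ we construct a $C^\infty$ system that agrees to infinite order with an exponentially unstable linear system, and whose equilibrium is a.e. almost sure stable (Theorem \ref{th:example}). A positive exponent is also compatible with attraction in a scalar example of Scheutzow and Vorkastner \cite{Scheutzow}, but there the nonlinear terms are not uniformly controlled.
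\end{enumerate}
For systems outside the classes in 2), we prove only that the test is necessary, and we describe what must occur if it is not sufficient (Theorem \ref{th:arcs}).

Several ideas are borrowed. Lowering a Lyapunov exponent by exchanging directions appears in \cite{Kifer,BochiViana,BockerViana}. Viana and Yang \cite{VianaYang} showed that this can be impossible for one-sided cocycles. Our lower bound uses empirical measures of directions, as do Furstenberg and Kifer \cite{FK}. Graphs on the projective bundle were used for deterministic systems by Osipenko \cite{Osipenko}. End components and their linear programs come from the theory of Markov decision processes \cite{deAlfaro,Brazdil}. The proof of sufficiency adapts the rescaling of Yomdin \cite{Yomdin} and the geometric times of Burguet \cite{Burguet,BenOvadia}.

Section \ref{sec:prelim} contains the definitions. The discretization is analyzed in Section \ref{sec:disc}, and the stability theorems are proved in Section \ref{sec:main}. Section \ref{sec:relation} compares the causal exponent with the Lyapunov exponent and the Lyapunov measure. Examples are given in Section \ref{sec:examples} and conclusions in Section \ref{sec:concl}.

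\section{Preliminaries}\label{sec:prelim}
Consider the system
\begin{equation}
x_{n+1}=T(x_n,\xi_n),\qquad x_0\in X\subset\R^d. \label{sys}
\end{equation}
The $\xi_n$ are independent and take the value $w$ in a finite set $W$ with probability $p_w>0$. We write $T_w=T(\cdot,w)$, and $[\mathbb Uf](x)=\sum_wp_wf(T_w(x))$ for the Koopman operator. ``Almost every $x_0$'' refers to Lebesgue measure, and ``almost surely'' (a.s.) refers to the noise.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $T_w:\R^d\to\R^d$ is $C^\infty$, with bounded derivatives of every positive order. The set $X$ is compact, $T_w(X)\subset\operatorname{int}X$, and $DT_w(x)$ is invertible for $x\in X$.
\end{assumption}

\begin{assumption}[Local attraction]\label{as:local}
There is an open ball $\mathcal O$, centered at the equilibrium $0$ and with closure in $X$, such that $x_n\to0$ a.s. for every $x_0\in\overline{\mathcal O}$.
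\end{assumption}

The bounds away from $X$ can be arranged by a cutoff. Assumption \ref{as:local} is used only in Lemma \ref{lem:reduce} and Theorem \ref{th:main}. As in \cite{Vaidya}, the origin is \emph{a.e. almost sure stable} if $x_n\to0$ a.s. for almost every $x_0\in X$.

\begin{definition}[Causal disturbance]
A causal disturbance $\Delta$ is a sequence of smooth maps $\Delta_n:\R^d\to\R^d$, where $\Delta_n$ is determined by $\xi_0,\ldots,\xi_n$. The disturbed system is
\begin{equation}
x_{n+1}=T(x_n,\xi_n)+\Delta_n(x_n). \label{dsys}
\end{equation}
For $k\ge1$, let $\|\Delta\|_k$ be the supremum, over $n$ and all noise sequences, of $\sup_X|\Delta_n|$ and of $\sup_{\R^d}\|D^j\Delta_n\|$, $1\le j\le k$.
\end{definition}

This includes errors in the maps $T_w$, additive and parametric inputs, and inputs from another system driven by the same noise. Fix $\epsilon_0\in(0,1]$ such that points within $\epsilon_0$ of any $T_w(X)$ lie in $X$, and matrices within $\epsilon_0$ of any $DT_w(x)$, $x\in X$, are invertible. All sizes $\epsilon$ and meshes $h$ below are at most $\epsilon_0$.

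\begin{definition}[Robust a.e. stability]
The origin is robustly a.e. stable if for every $r>0$ there are $k$ and $\epsilon>0$ with the following property. If $\|\Delta\|_k\le\epsilon$, then for almost every $x_0\in X$ the solution of (\ref{dsys}) a.s. enters $\{|x|<r\}$.
\end{definition}

Taking $\Delta=0$ shows that this implies a.e. almost sure stability.

\begin{definition}[Robust transience]
A compact set $Z\subset X$ is robustly transient if there are $k$ and $\epsilon>0$ with the following property. If $\|\Delta\|_k\le\epsilon$, then for almost every $x_0\in X$, a.s., $\dist(x_n,Z)>\epsilon$ for some $n$.
\end{definition}

\begin{lemma}\label{lem:reduce}
In the last definition, ``for some $n$'' may be replaced by ``for infinitely many $n$''. The origin is robustly a.e. stable if and only if $X\setminus\mathcal O$ is robustly transient.
\end{lemma}
\begin{IEEEproof}
Fix $\xi_0,\ldots,\xi_{n-1}$. The shifted disturbance is again causal. The map $x_0\mapsto x_n$ has invertible derivative on $X$, so preimages of null sets are null. This proves the first claim.

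If the origin is robustly a.e. stable, take $r$ to be half the radius of $\mathcal O$, and $\epsilon\le r$. This gives robust transience. Conversely, robust transience gives infinitely many visits to $\mathcal O$. Every point of $\overline{\mathcal O}$ is sent into $\{|x|<r\}$ by some finite word of noise values. By compactness, these words can be chosen of bounded length and so that they work for all sufficiently small disturbances. At each visit to $\mathcal O$, the conditional probability of entering $\{|x|<r\}$ is therefore bounded below. L\'evy's zero-one law completes the proof.
\end{IEEEproof}

\begin{definition}[Causal Lyapunov exponent]
An $\epsilon$-chain is a sequence of points $z_n\in X$ and matrices $B_n$ such that $z_0$ is constant, $(z_{n+1},B_n)$ is a function of $\xi_0,\ldots,\xi_n$, and
\[
|z_{n+1}-T_{\xi_n}(z_n)|\le\epsilon,\qquad \|B_n-DT_{\xi_n}(z_n)\|\le\epsilon .
\]
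It \emph{stays near} $Z$ if $\dist(z_n,Z)\le\epsilon$ for all $n$ and all noise sequences. Let $\Lambda(\epsilon)$ be the infimum of
\[
\operatorname*{ess\,sup}\ \limsup_{n\to\infty}\frac1n\log\|B_{n-1}\cdots B_0\|
\]
over the $\epsilon$-chains that stay near $Z$, with $\inf\emptyset=+\infty$. The causal Lyapunov exponent of $Z$ is the increasing limit $\lambda_c(Z)=\lim_{\epsilon\downarrow0}\Lambda(\epsilon)$.
\end{definition}

Let $\Omega=(\R^d\times W)^{\mathbb Z}$, with elements $(x_n,w_n)_{n\in\mathbb Z}$, the product topology, and the shift $\theta$.

\begin{definition}[Stationary regime, thin set]
A stationary regime in $Z$ is a $\theta$-invariant probability measure $\mu$ on $\Omega$ under which $x_n\in Z$, $x_{n+1}=T(x_n,w_n)$, and $w_0$ has law $p$ and is independent of $((x_n)_{n\le0},(w_n)_{n<0})$. A $\theta$-invariant measure has \emph{zero entropy} if, for every finite Borel partition of $\R^d$, the cell of $x_0$ is almost surely determined by the whole noise sequence and the cells of $x_{-1},x_{-2},\ldots$. The set $Z$ is \emph{thin} if, for each stationary regime in $Z$, either the entropy is zero or the support of the law of $x_0$ contains no nonconstant curve.
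\end{definition}

Zero entropy here means zero entropy relative to the noise. For instance, suppose that a continuous $V$ satisfies $\mathbb UV\le V$ on $Z$, with equality only at common fixed points of the $T_w$. Then $x_n$ is constant in every stationary regime, so $Z$ is thin. The fixed points need not be isolated. The set $Z$ is also thin if all stationary regimes live on a Cantor set.

\section{Discretization of the frame dynamics}\label{sec:disc}
For $x\in X$ and an orthogonal matrix $Q\in\mathrm O(d)$, write
\[
DT_w(x)Q=Q'R_w(x,Q),
\]
where $Q'$ is orthogonal and $R_w$ is upper triangular with positive diagonal. Put $F_w(x,Q)=(T_w(x),Q')$. Let $\sigma_w(x,Q)\in\R^d$ consist of the logarithms of the diagonal entries of $R_w(x,Q)$. We use the maximum metric on $\R^d\times\mathrm O(d)$.

Choose finitely many nodes $y_i=(z^i,Q^i)\in Z\times\mathrm O(d)$ such that every point of $Z\times\mathrm O(d)$ is within $h$ of a node. The QR factorization is Lipschitz on compact sets of invertible matrices. Hence there is a constant $C>2$, depending only on $d$ and on bounds for $DT_w$, $D^2T_w$ and the inverses of the matrices in the choice of $\epsilon_0$, with the following property. Suppose that $(x,Q)\in X\times\mathrm O(d)$ is within $2h$ of $y_i$, that $|x'-T_w(x)|\le h$ and $\|B-DT_w(x)\|\le h$, and that $BQ=Q'R$ is the QR factorization. Then
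\begin{equation}
\begin{aligned}
\dist((x',Q'),F_w(y_i))&\le(C-2)h,\\
|\log R_{aa}-\sigma_{w,a}(y_i)|&\le Ch,\quad 1\le a\le d.
\end{aligned}\label{lip}
\end{equation}

Call $(i,w,j)$ an \emph{edge} if $\dist(F_w(y_i),y_j)\le Ch$. A nonempty set $S$ of nodes is an \emph{end component} if it is strongly connected by the edges between its nodes, and for every $i\in S$ and $w\in W$ there is an edge $(i,w,j)$ with $j\in S$. Transience of a Markov matrix excludes only sets that cannot be left at all. An end component is a set in which a suitable choice of edges can keep the state forever.

For an end component $S$, take variables $\pi_i$, $i\in S$, and $q_{iwj}\ge0$, indexed by the edges within $S$. Consider the linear program
\begin{equation}
\begin{gathered}
\text{minimize}\ \max_{1\le a\le d}\ \sum_{i,w}\pi_ip_w\sigma_{w,a}(y_i)\quad\text{subject to}\\
\sum_jq_{iwj}=p_w\pi_i,\quad\sum_{i,w}q_{iwj}=\pi_j,\quad\sum_i\pi_i=1 .
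\end{gathered}\label{lp}
\end{equation}
Let $\lambda_h$ be the least value of (\ref{lp}) over all end components, or $+\infty$ if there are none. It suffices to use the maximal end components. These are disjoint and can be found in time polynomial in the size of the graph \cite{deAlfaro}.

\begin{lemma}\label{lem:lower}
For any $h$-chain, a.s. on the event that $\dist(z_n,Z)\le h$ for all $n$,
\[
\liminf_{n\to\infty}\frac1n\log\|B_{n-1}\cdots B_0\|\ge\lambda_h-Ch .
\]
In particular, this event is null if $\lambda_h=+\infty$.
\end{lemma}
\begin{IEEEproof}
Put $Q_0=I$ and factor $B_nQ_n=Q_{n+1}R_n$. Let $i_n$ be the first node nearest to $(z_n,Q_n)$. It is a function of $\xi_0,\ldots,\xi_{n-1}$. On the event in question, (\ref{lip}) shows that every $(i_n,\xi_n,i_{n+1})$ is an edge.

By the conditional Borel--Cantelli lemma, a.s. each node that is visited infinitely often is visited infinitely often together with each $w$. These nodes therefore form an end component $S$. By the strong law for martingales, a.s.,
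\[
\frac1n\sum_{l<n}1_{\{i_l=i\}}\big(1_{\{\xi_l=w\}}-p_w\big)\to0
\]
for all $i,w$. Thus every limit point of the empirical frequencies of nodes and edges is feasible for (\ref{lp}) on $S$. By (\ref{lip}),
\[
\liminf_n\max_a\frac1n\sum_{l<n}\log(R_l)_{aa}\ge\lambda_h-Ch .
\]
Finally, $B_{n-1}\cdots B_0=Q_nR_{n-1}\cdots R_0$, and the norm of a triangular matrix is at least each of its diagonal entries.
\end{IEEEproof}

The next estimate is a form of the classical regularity criterion for triangular systems.

\begin{lemma}\label{lem:tri}
Let $R_n$ be a bounded sequence of upper triangular $d\times d$ matrices with positive diagonal. Suppose that
\[
\limsup_n\Big|\frac1n\sum_{l<n}\log(R_l)_{aa}-\chi_a\Big|<\eta
\]
for each $a$, and put $\chi=\max_a\chi_a$. Then there is $K<\infty$ such that $\|R_{n-1}\cdots R_l\|\le Ke^{\chi(n-l)+3d\eta n}$ for all $0\le l\le n$.
\end{lemma}
\begin{IEEEproof}
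An entry of the product is a sum over monotone sequences of indices, and there are $O((n+1)^d)$ of these. Each term has at most $d-1$ off-diagonal factors and at most $d$ runs of diagonal factors. A run of length $j$ contributes at most a constant times $e^{\chi j+2\eta n}$. The run lengths add up to $n-l$ with an error less than $d$. The polynomial factor is $O(e^{d\eta n})$.
\end{IEEEproof}

\begin{lemma}\label{lem:upper}
Let $C'=C\max(1,\sup\|DT_w\|)$. If $\lambda_h<\infty$, there is a $C'h$-chain whose points $z_n$ come from the nodes of an end component, and which has the following property. For every $\eta>0$ there is a.s. a finite $K$ with
\[
\|B_{n-1}\cdots B_l\|\le Ke^{(\lambda_h+h)(n-l)+\eta n},\qquad0\le l\le n .
\]
\end{lemma}
\begin{IEEEproof}
Take an optimal end component $S$. Given a node and a noise value, choose uniformly among the corresponding edges within $S$. This defines an irreducible Markov chain, whose stationary law gives a feasible point of (\ref{lp}) with all entries positive. Mixing it with an optimal point gives a positive feasible point $(\pi,q)$ of value at most $\lambda_h+h$.

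Now, given $i_n=i$ and $\xi_n=w$, choose $i_{n+1}=j$ with probability $q_{iwj}/(p_w\pi_i)$, using independent auxiliary random numbers. This chain is irreducible with stationary law $\pi$. Hence the averages of $\sigma_{\xi_n}(y_{i_n})$ converge a.s. to a vector with entries at most $\lambda_h+h$. By Fubini's theorem we can freeze the auxiliary numbers so that this remains true. Put
\[
z_n=z^{i_n},\qquad B_n=Q^{i_{n+1}}R_{\xi_n}(y_{i_n})(Q^{i_n})^{\top}.
\]
By the definition of an edge this is a $C'h$-chain. The orthogonal factors cancel in products, so Lemma \ref{lem:tri} applies.
\end{IEEEproof}

\begin{theorem}\label{th:approx}
For every compact $Z\subset X$ and any choice of nodes,
\[
\lambda_h-Ch\le\lambda_c(Z),\qquad\lim_{h\to0}\lambda_h=\lambda_c(Z).
\]
\end{theorem}
\begin{IEEEproof}
Lemma \ref{lem:lower} gives $\lambda_h-Ch\le\Lambda(h)\le\lambda_c(Z)$. Lemma \ref{lem:upper} gives $\Lambda(C'h)\le\lambda_h+h$ for small $h$.
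\end{IEEEproof}

\section{Causal exponent and stochastic stability}\label{sec:main}
We first show that a nonpositive exponent allows a small disturbance to trap an open set.

\begin{theorem}\label{th:trap}
Suppose $\lambda_c(Z)\le0$. For every $\epsilon>0$ there are an open ball in $X$ and a causal disturbance consisting of affine maps, with $\|\Delta\|_k\le\epsilon$ for all $k$, such that the following holds. With probability at least $1/2$, all solutions of (\ref{dsys}) that start in the ball stay within $\epsilon$ of $Z$ forever.
\end{theorem}
\begin{IEEEproof}
Let $h$ be small. By Theorem \ref{th:approx}, $\lambda_h\le Ch$. Take the chain of Lemma \ref{lem:upper} and multiply each $B_n$ by $e^{-(C+4)h}$. The result is an $O(h)$-chain for which, a.s.,
\[
\|B_{n-1}\cdots B_l\|\le Ke^{-3h(n-l)+hn/2}.
\]
Define
\[
\Delta_n(x)=z_{n+1}-T_{\xi_n}(z_n)+\big(B_n-DT_{\xi_n}(z_n)\big)(x-z_n).
\]
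Then $\|\Delta\|_k=O(h)$ uniformly in $k$. The difference $\tilde x_n=x_n-z_n$ satisfies $\tilde x_{n+1}=B_n\tilde x_n+O(|\tilde x_n|^2)$. Suppose that $|\tilde x_l|\le2K|\tilde x_0|e^{-2hl}$ for $l<n$. Variation of constants gives
\[
|\tilde x_n|\le e^{-5hn/2}\Big(K|\tilde x_0|+\mathrm{const}\cdot K^3|\tilde x_0|^2\sum_{l<n}e^{-hl}\Big).
\]
If $K^2|\tilde x_0|$ is small enough in terms of $h$, the assumed bound follows for $l=n$, and hence for all $l$.

Choose $K_*$ such that $K\le K_*$ with probability at least $1/2$, and take a sufficiently small ball about $z_0$. Every node of an end component is the head of an edge. Thus $z_0$ is within $Ch$ of some $T_w(X)$, and the ball can be taken inside $X$.
\end{IEEEproof}

For the converse we follow short curves of initial conditions. Given $k$ and $r$, call a curve $\gamma:[-1,1]\to\R^d$ \emph{tame} if $\|\gamma^{(j)}\|_\infty\le r$ for $1\le j\le k$. Let $L\ge1$ be a Lipschitz constant for all maps $T_w+\Delta_n$ with $\|\Delta\|_1\le1$.

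\begin{lemma}\label{lem:curve}
Given $\lambda>0$, there are integers $k\ge2$, $N\ge1$ and numbers $r,\delta>0$, $0<b\le e^{-\lambda N}$ with the following property. Let $\gamma$ be tame, and let $F$ be a composition of $N$ steps of (\ref{dsys}) with $\|\Delta\|_k\le1$. Then $\tau\mapsto F(\gamma(b\tau))$ is tame. If $\diam\gamma<\delta$, then $\tau\mapsto F(\gamma(e^{-\lambda N}\tau))$ is also tame.
\end{lemma}
\begin{IEEEproof}
Choose $k\ge2$ with $\lambda k>\log L$. By the Landau--Kolmogorov inequality, there is $c_k$ such that every smooth curve $g$ on $[-1,1]$ satisfies
\[
\|g^{(j)}\|_\infty\le c_k\big(\diam g+\|g^{(k)}\|_\infty\big),\qquad1\le j\le k .
\]
Choose $N$ with $4c_kL^Ne^{-\lambda Nk}\le1$. For small $r$, the chain rule gives
\[
\|(F\circ\gamma)^{(j)}\|_\infty\le L^Nr+O(r^2)\le2L^Nr,\qquad1\le j\le k .
\]
The first claim holds with $b=\min(e^{-\lambda N},L^{-N}/2)$. The curve $g$ in the second claim has $\diam g\le L^N\delta$ and $\|g^{(k)}\|_\infty\le r/(2c_k)$. Take $\delta=r/(2c_kL^N)$.
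\end{IEEEproof}

\begin{definition}[Unstable arc]
An unstable arc in $Z$ with rate $\lambda>0$ is a continuous map $\tau\mapsto\alpha(\tau)=(a_n(\tau),w_n)_{n\in\mathbb Z}$ from $[-1,1]$ to $\Omega$ such that $a_n(\tau)\in Z$ and $a_{n+1}=T_{w_n}\circ a_n$, the curve $a_0$ is $C^1$ and nonconstant, and $\operatorname{Lip}(a_{-n})=O(e^{-\lambda n})$ as $n\to\infty$.
\end{definition}

\begin{theorem}\label{th:arcs}
Suppose that $\lambda_c(Z)>0$ and that $Z$ is not robustly transient. Then there are $\lambda>0$ and a stationary regime $\mu$ in $Z$ with the following property. For every Borel set $G\subset\Omega$ with $\mu(G)=1$, there is an unstable arc $\alpha$ in $Z$, with rate $\lambda$, such that $\alpha(\tau)\in G$ for almost every $\tau$.
\end{theorem}
\begin{IEEEproof}
Fix $h$ with $\lambda_h>Ch$. For a fixed $x_0$ and $\|\Delta\|_1\le h$, the solution of (\ref{dsys}) and its one-step Jacobians form an $h$-chain. Since $Z$ is not robustly transient, Lemma \ref{lem:lower} gives $\lambda_h<\infty$. Put $3\lambda=\lambda_h-Ch$, and take the constants of Lemma \ref{lem:curve}. None of these depends on the number $\epsilon$ below.

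\emph{Step 1: a line of trapped points.} Let $0<\epsilon\le h$. There is a disturbance with $\|\Delta\|_k\le\epsilon$ for which a set of pairs $(x_0,\xi)$ of positive measure stays within $\epsilon$ of $Z$ forever. By Lemma \ref{lem:lower}, $\Pi_n=\partial x_n/\partial x_0$ has lower exponential growth rate at least $3\lambda$ for almost all these pairs. For any sequence of matrices, the Borel--Cantelli lemma shows that almost every unit vector $v$ satisfies $|\Pi_nv|\ge n^{-2}\|\Pi_n\|$ for large $n$. By Fubini's theorem, there are a line $t\mapsto\bar x+tv$ and a set $E\subset\R\times W^{\mathbb N}$ of positive measure with the following property. If $c_n(t)$ is the solution starting at $\bar x+tv$, then for $(t,\xi)\in E$ we have $c_n(t)\in X$ and
\[
\sup_n\dist(c_n(t),Z)\le\epsilon,\qquad\liminf_n\tfrac1n\log|c_n'(t)|\ge3\lambda .
\]
Let $\mathbb Q$ be the normalized restriction to $E$ of the product of Lebesgue measure and the law of the noise. Let $\omega(t,\xi)=(c_n(t),\xi_n)_n\in\Omega$, extended to $n<0$ by a fixed element of $Z\times W$.

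\emph{Step 2: good times.} For $(t,\xi)\in E$, put $s_0=r$ and
\[
\gamma_\ell(\tau)=c_{\ell N}(t+s_\ell\tau).
\]
Call $\ell$ \emph{good} if $\diam\gamma_\ell\ge\delta$. Put $s_{\ell+1}=bs_\ell$ if $\ell$ is good, and $s_{\ell+1}=e^{-\lambda N}s_\ell$ otherwise. By Lemma \ref{lem:curve}, every $\gamma_\ell$ is tame. Hence $s_\ell|c'_{\ell N}(t)|\le r$, and $s_\ell\le re^{-2\lambda N\ell}$ for large $\ell$. If $g_\ell$ is the number of good indices below $\ell$, then also $s_\ell\ge rb^{g_\ell}e^{-\lambda N\ell}$. Therefore
\begin{equation}
\liminf_\ell g_\ell/\ell\ge\kappa:=\lambda N/\log(1/b)>0 . \label{density}
\end{equation}

For good $\ell$, consider the map
\[
\alpha_\ell(\tau)=\theta^{\ell N}\omega(t+s_\ell\tau,\xi)=:(a_n(\tau),w_n)_n .
\]
We have $a_n(0)\in X$, $\diam a_0\ge\delta$ and $\operatorname{Lip}(a_0')\le r$. Since $s_\ell/s_i\le e^{-\lambda N(\ell-i)}$ for $i\le\ell$ and $\gamma_i$ is tame,
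\[
\operatorname{Lip}(a_{-n})\le rL^Ne^{-\lambda n},\quad\operatorname{Lip}(a_n)\le rL^n\quad(n\ge0).
\]
By the Arzel\`a--Ascoli theorem, the continuous maps $[-1,1]\to\Omega$ with these properties form a compact set $\mathcal A$.

\emph{Step 3: limit measures.} Let $\mu_M$ be the average over $0\le n<MN$ of the laws of $\theta^n\omega$ under $\mathbb Q$. Let $\rho_M$ be the average over $0\le\ell<M$ of the images under $\alpha_\ell$ of $\mathbb Q$ restricted to $\{\ell\text{ is good}\}$. These measures live on the compact sets $(X\times W)^{\mathbb Z}$ and $\mathcal A$. Take weak limits along subsequences, first as $M\to\infty$ and then as $\epsilon\to0$. Call the limits $\mu$ and $\rho$. By (\ref{density}) and Fatou's lemma, $\rho(\mathcal A)\ge\kappa$.

The measure $\mu$ is $\theta$-invariant and is carried by solutions of (\ref{sys}) in $Z$. Let $f$ be a bounded continuous function of $((x_n)_{n\le0},(w_n)_{n<0})$. By causality, the functions $f(\theta^n\omega)(1_{\{\xi_n=w\}}-p_w)$ are orthogonal for the product measure, with $t$ restricted to a bounded interval. By Bessel's inequality, their integrals over $E$ tend to zero. Hence $\int f\,(1_{\{w_0=w\}}-p_w)\,d\mu=0$, and $\mu$ is a stationary regime.

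\emph{Step 4: the arcs are typical for $\mu$.} For an open set $U\subset\Omega$, let $f_U(\alpha)$ be the proportion of $\tau\in[-1,1]$ with $\alpha(\tau)\in U$. This function is lower semicontinuous on $\mathcal A$. Fix $\xi$ and $\ell$, and let $E_\xi$ be the section of $E$. Then $f_U(\alpha_\ell)$ is at most the sum of two terms. The first is the proportion of $[t-s_\ell,t+s_\ell]$ outside $E_\xi$. By the Lebesgue density theorem, it tends to zero $\mathbb Q$-a.e. as $\ell\to\infty$. The second is the Hardy--Littlewood maximal function, at $t$, of the indicator of
\[
\{t'\in E_\xi:\theta^{\ell N}\omega(t',\xi)\in U\}.
\]
Apply the weak type maximal inequality, integrate over $\xi$, and average over $\ell$. For every $\beta>0$ we get
\[
\rho_M\{f_U>2\beta\}\le\frac{2N}{\beta}\mu_M(U)+o(1),\qquad M\to\infty .
\]
Passing to both limits gives $\rho\{f_U>2\beta\}\le(2N/\beta)\mu(\overline U)$. By exhausting $U$ with open sets whose closures lie in $U$, we may replace $\overline U$ by $U$.

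We may assume that $G$ consists of solutions of (\ref{sys}) in $Z$. Choose open sets $U_j\supset\Omega\setminus G$ with $\mu(U_j)\le4^{-j}$, and take $\beta=2^{-j}$. By the Borel--Cantelli lemma, $f_{U_j}(\alpha)\to0$ for $\rho$-almost every $\alpha$. Such an $\alpha$ exists because $\rho\ne0$. It satisfies $\alpha(\tau)\in G$ for almost every $\tau$. By continuity, every $\alpha(\tau)$ is a solution in $Z$, so $\alpha$ is an unstable arc.
\end{IEEEproof}

The following standard fact shows that these arcs cannot occur with zero entropy.

\begin{lemma}\label{lem:entropy}
Let $\mu$ be a $\theta$-invariant probability measure on $(X\times W)^{\mathbb Z}$ with zero entropy, and let $\lambda>0$. There is a set $G$ of full measure such that any two elements of $G$ with the same noise sequence and with $|x_{-n}-x'_{-n}|=O(e^{-\lambda n})$ have $x_0=x_0'$.
\end{lemma}
\begin{IEEEproof}
For each $j$, take a partition of $X$ by cubes of side $1/j$. Averaging over translations of the grid shows that it can be placed so that its boundary $\Gamma_j$ satisfies
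\[
\sum_n\mu\{\dist(x_0,\Gamma_j)<e^{-\lambda n/2}\}<\infty .
\]
Almost surely, $\dist(x_{-n},\Gamma_j)\ge e^{-\lambda n/2}$ for large $n$. Two sequences as in the statement then lie in the same cubes at all sufficiently negative times. By iterating the definition of zero entropy, for every $l$ the cube of $x_0$ is almost surely a function of the noise and of the cubes of $x_{-n}$, $n\ge l$. Let $G$ be a set on which these countably many statements hold. Then $x_0$ and $x_0'$ lie in the same cube for every $j$.
\end{IEEEproof}

In the plane we also use two results of smooth ergodic theory. Let the $T_w$ be smooth diffeomorphisms of a compact surface, and let $\mu$ be a stationary regime. A two-sided solution is determined by $x_0$ and the noise. Let $\lambda_1\ge\lambda_2$ be its Lyapunov exponents, which are defined $\mu$-a.e.
\begin{itemize}
\item[(R)] The normalized restriction of $\mu$ to $\{\lambda_2\ge0\}$, if this set has positive measure, has zero entropy. This is the Margulis--Ruelle inequality \cite{BB} applied to the inverse maps.
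\item[(P)] There is a set of full $\mu$-measure with the following property. Fix a noise sequence and an embedded $C^1$ curve. Suppose that the solutions through a subset of the curve of positive length belong to this set, have $\lambda_2<0<\lambda_1$, and have stable direction transverse to the curve. Then the points that are forward asymptotic to one of these solutions have positive area in every neighborhood of the curve. This is the stable manifold theorem together with absolute continuity \cite[Ch.~III]{LiuQian}.
\end{itemize}

We now state the main result of the paper.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:smooth} and \ref{as:local} hold, and put $Z=X\setminus\mathcal O$. Consider the statements
\begin{itemize}
\item[(a)] the origin is robustly a.e. stable;
\item[(b)] $\lambda_c(Z)>0$;
\item[(c)] $\lambda_h>Ch$ for some mesh $h\le\epsilon_0$.
\end{itemize}
Then (a) implies (b), and (b) is equivalent to (c). If (b) holds, every sufficiently small $h$ works in (c). Furthermore:
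\begin{enumerate}
\item If $Z$ is thin, then (a), (b) and (c) are equivalent.
\item Suppose that $d=2$ and that each $T_w$ agrees near $X$ with a diffeomorphism of the plane. Then (a) holds if and only if the origin is a.e. almost sure stable for (\ref{sys}) and (c) holds.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The general statements follow from Lemma \ref{lem:reduce} and Theorems \ref{th:approx} and \ref{th:trap}. We have also seen that (a) implies a.e. almost sure stability. It remains to reach a contradiction, in each case, when (b) holds and (a) fails. Let $\mu$ and $\lambda$ be given by Theorem \ref{th:arcs}.

1) Take $G$ to be the event that $x_0$ lies in the support of its law. The resulting curve $a_0$ lies in that support. Since $Z$ is thin, $\mu$ has zero entropy. Now take $G$ from Lemma \ref{lem:entropy}. For the resulting arc, $a_0$ is constant on a set of full measure, and hence constant. This is a contradiction.

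2) Assume that the origin is a.e. almost sure stable. On a disc containing $X$, the diffeomorphisms extend to the sphere \cite{Palais}, so (R) and (P) apply. By Fubini's theorem, for almost every noise sequence, almost every point of $X$ converges to the origin. Choose $G$ of full measure on which $(w_n)_{n\ge0}$ is such a sequence and the conclusions of (P) and of the two-sided Oseledets theorem hold. By (R), we can also require that the conclusion of Lemma \ref{lem:entropy} holds in $G\cap\{\lambda_2\ge0\}$.

Take the arc given by Theorem \ref{th:arcs}, and restrict it to an interval on which $a_0$ is an embedding. At most one parameter in this interval has $\alpha(\tau)\in G\cap\{\lambda_2\ge0\}$. Hence $\lambda_2<0$ for almost every $\tau$. The backward iterates of the vector $a_0'(\tau)$ are $a_{-n}'(\tau)=O(e^{-\lambda n})$. By the Oseledets theorem, $\lambda_1>0$ and $a_0'(\tau)$ spans the unstable direction. It is therefore transverse to the stable direction. The curve $a_0=T_{w_{-1}}\circ a_{-1}$ lies in $\operatorname{int}X$. By (P), a subset of $X$ of positive area approaches $Z$ under the noise sequence $(w_n)_{n\ge0}$. This contradicts the choice of $G$.
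\end{IEEEproof}

For thin $Z$, the inequality $\lambda_h>Ch$ at a single resolution thus proves a.e. almost sure stability of (\ref{sys}) itself. It excludes attractors of every size, including those that coarse stability tolerates. For planar diffeomorphisms, a Lyapunov measure that verifies a.e. almost sure stability, together with $\lambda_h>Ch$, verifies robust a.e. stability.

\section{Relation to the Lyapunov exponent and the Lyapunov measure}\label{sec:relation}
Let $x^*$ be a common fixed point of the $T_w$, and put $A_w=DT_w(x^*)$. Let $\lambda_1$ be the top Lyapunov exponent of the products of the $A_{\xi_n}$, and write $\lambda_c(x^*)=\lambda_c(\{x^*\})$. Statements about $\{x^*\}$ are local. For maps defined only near $x^*$, Assumption \ref{as:smooth} can be arranged by composing them with a diffeomorphism of $\R^d$ onto a small ball that is the identity near $x^*$.

\begin{corollary}\label{cor:point}
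The set $\{x^*\}$ is robustly transient if and only if $\lambda_c(x^*)>0$. For almost every $x_0$, the solution of (\ref{sys}) a.s. converges to none of the common fixed points with $\lambda_c>0$, whether or not they are isolated.
\end{corollary}
\begin{IEEEproof}
A point contains no unstable arc, so the first claim follows from Theorems \ref{th:trap} and \ref{th:arcs}. By Lemma \ref{lem:reduce}, each such point is the center of an open ball that almost every solution a.s. is outside of infinitely often. Countably many of these balls cover all such points.
\end{IEEEproof}

\begin{lemma}\label{lem:bounds}
We have
\[
\frac1d\sum_wp_w\log|\det A_w|\le\lambda_c(x^*)\le\lambda_1 .
\]
Let $\mathcal C$ be a nonempty closed subset of projective space that every $A_w$ maps into the interior of $\mathcal C$. Then, for every $N\ge1$,
\[
\lambda_c(x^*)\ge\frac1N\min_{v\in\mathcal C,\,|v|=1}\mathbb E\log|A_{\xi_{N-1}}\cdots A_{\xi_0}v| .
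\]
\end{lemma}
\begin{IEEEproof}
The chain $z_n=x^*$, $B_n=A_{\xi_n}$ gives the upper bound. Every $\epsilon$-chain staying near $x^*$ has $B_n=A_{\xi_n}+O(\epsilon)$. The first lower bound follows from $\|B\|^d\ge|\det B|$ and the law of large numbers. For small $\epsilon$, the $B_n$ preserve $\mathcal C$. Fix $v\in\mathcal C$. Over each block of $N$ steps, the conditional mean increment of $\log|B_{n-1}\cdots B_0v|$ is at least the stated minimum less $O(\epsilon)$. The strong law for martingales gives the second bound.
\end{IEEEproof}

If the $A_w$ have no common nontrivial invariant subspace, take $\mathcal C$ to be the whole projective space. The last bound then tends to $\lambda_1$ as $N\to\infty$ \cite{FK,BL}, so $\lambda_c(x^*)=\lambda_1$. Without noise, a cone about the unstable subspace shows that $\lambda_c(x^*)>0$ exactly when there is an eigenvalue outside the closed unit disc. This is the discrete-time form of the condition in \cite{AngeliPraly}.

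A Lyapunov measure $\bar\mu$ in the sense of \cite{Vaidya} satisfies $\mathbb P\bar\mu\le\gamma\bar\mu$ away from the origin, where $\mathbb P$ is the Perron--Frobenius operator and $\gamma\le1$. If its density is continuous and positive near $x^*\ne0$, then evaluation at $x^*$ gives
\begin{equation}
\sum_wp_w|\det A_w|^{-1}\le\gamma . \label{det}
\end{equation}
For $\gamma<1$, Jensen's inequality shows that the determinant bound in Lemma \ref{lem:bounds} is positive. Such densities therefore detect only expansion of volume.

\section{Examples}\label{sec:examples}
\begin{example}
Consider the pendulum $\ddot x=-\sin x-(0.7+\xi)\dot x$ from \cite{Vaidya}, discretized by the explicit Euler scheme with step $0.1$. Let $\xi$ have mean zero and finitely many values in $[-1,1]$. At the upright position,
\[
A_\xi=\begin{pmatrix}1&0.1\\0.1&0.93-0.1\xi\end{pmatrix}.
\]
The mean determinant is $0.92$, so (\ref{det}) fails by Jensen's inequality. No Lyapunov measure has a continuous positive density there. On the other hand, the matrices are positive, and $(2,1)A_\xi\ge1.03\,(2,1)$ entrywise. Lemma \ref{lem:bounds}, with the positive quadrant and $N\to\infty$, gives $\lambda_c\ge\log1.03$. The upright position is robustly transient for every such noise law.
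\end{example}

The second example shows that $\lambda_c$ cannot be replaced by $\lambda_1$ in Corollary \ref{cor:point}, even in the statement about the undisturbed system. A neutral state variable generates the disturbance from within.

\begin{theorem}\label{th:example}
There is a system (\ref{sys}) on $\Sigma=[-1,1]\times\R^2$, with four noise values, that has the following properties.
\begin{enumerate}
\item Each $T_w$ is a $C^\infty$ embedding of $\Sigma$ into itself. It fixes the origin and agrees there with its linearization to infinite order.
\item The Lyapunov exponents at the origin are $1/4$, $0$ and $-3/4$.
\item From every $(y,v)\in\Sigma$ with $y\ne0$, the solution converges to the origin a.s.
\item Every neighborhood of the origin contains a set of positive measure from which, with positive probability, the solution never leaves that neighborhood.
\end{enumerate}
\end{theorem}
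\begin{IEEEproof}
The notation of this proof is independent of the previous sections. Let $w=(s,\zeta)$ consist of two independent signs, with $\mathrm{Prob}\{s=1\}=3/4$ and $\mathrm{Prob}\{\zeta=1\}=1/2$. Put $D=\operatorname{diag}(e,e^{-1})$. The linearization will be $\operatorname{diag}(1,e^{-1/4}D^s)$, which gives 2). We use the coordinate $u=-4-\log|y|\in[-4,\infty)$. The variable $u$ will pass slowly through a sequence of symmetric double wells. Each passage between the two wells of a pair exchanges the expanding and the contracting direction of $v$.

\emph{Step 1: the motion of $u$.} Choose smooth functions of period $10$, with $a,c$ odd and $b$ even, that satisfy the following on $[0,5]$:
\begin{itemize}
\item $a>0$ on $(0,3)$, $a=1$ on $[1,2]$, and $a=0$ on $[3,5]$;
\item $b=0$ on $[1,2]$, $b>0$ elsewhere, and $b=1$ on $[3,5]$;
\item $c=0$ on $[0,3]$, $-1\le c<0$ on $(3,5)$, and $c=-1$ exactly at $4$.
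\end{itemize}
Put $H_w=as+b\zeta+c$, so that $H_{(s,-\zeta)}(-u)=-H_{(s,\zeta)}(u)$. On $[-4,4]$, the mean $\bar H=a/2+c$ vanishes only at $0$ and $\pm3$, and $u\bar H(u)\ge0$ for $|u|\le3$. The function $\max_wH_w$ is positive except at $4$ modulo $10$, where it vanishes. Likewise, $\min_wH_w$ is negative except at $-4$ modulo $10$, where it vanishes.

Let $\delta_j=\delta_0e^{-j^2}$, with $\delta_0$ small. Let $\delta(u)$ equal $\delta_j$ for $|u-10j|\le4.5$, and interpolate with a fixed cutoff function in between. Take a smooth $\psi\ge0$ supported in $(-1/2,1/2)$, with $\psi(0)=1$. Define
\[
g_w(u)=u+\delta(u)H_w(u)+\sum_{j\ge0}\epsilon_j\psi(u-10j-4),
\]
where the leaks $\epsilon_j\in(0,\delta_j]$ are chosen in Step 4. For small $\delta_0$ we have $g_w'>0$. The points $10j-4$ cannot be crossed to the left, and $\max_wg_w(u)>u$ everywhere. From any compact interval, a word of bounded length therefore leads past the next such point. Hence the chain $u_{n+1}=g_{\xi_n}(u_n)$ tends to infinity a.s., and $u_n>u_0-10$ for all $n$.

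\emph{Step 2: the motion of $v$.} Put $m_j=10j+(-1)^j3/2$. For $|u-m_j|\le1/2$ we have $g_w(u)=u+(-1)^j\delta_js$. Define an angle $\varphi(u)\in[0,\pi/2]$ by
\[
\tan\varphi(u)=\exp\big(-2(-1)^j(u-m_j)/\delta_j\big),\quad|u-m_j|\le\tfrac14 .
\]
On each side of $m_j$, join this expression to its limiting value $0$ or $\pi/2$ with a fixed cutoff on $1/4\le|u-m_j|\le3/8$. Keep $\varphi$ constant between these intervals. The constant values match because the signs alternate. The matrix $D^s$ multiplies slopes by $e^{-2s}$. Put
\[
\alpha_w(u)=\varphi(g_w(u))-\arctan\big(e^{-2s}\tan\varphi(u)\big),
\]
where $\arctan\infty=\pi/2$. This smooth function vanishes unless $1/8\le|u-m_j|\le1/2$ for some $j$. There its $k$th derivative is $O(\delta_j^{-k}e^{-1/(4\delta_j)})$. Define
\[
T_w(y,v)=\big(ye^{u-g_w(u)},\ e^{-1/4}\operatorname{Rot}(\alpha_w(u))D^sv\big),
\]
where $\operatorname{Rot}$ denotes rotation. All derivatives of $g_w(u)-u$ and of $\alpha_w(u)$ decay faster than every exponential of $u$. As functions of $y$, they therefore extend smoothly to $y=0$ and vanish there to infinite order. This proves 1).

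The matrix $\operatorname{Rot}(\alpha_w(u))D^s$ maps the direction $\varphi(u)$ to the direction $\varphi(g_w(u))$. In the frames $\operatorname{Rot}(\varphi)$ it is upper triangular, with diagonal $(e^{\sigma_w(u)},e^{-\sigma_w(u)})$, where
\[
\sigma_w(u)=\log|D^s(\cos\varphi(u),\sin\varphi(u))^\top|\in[-1,1].
\]
Let $\bar\sigma=\sum_wp_w\sigma_w$. It equals $1/2$ where $\varphi=0$, and $-1/2$ where $\varphi=\pi/2$.

\emph{Step 3: balance without leaks.} Set all $\epsilon_j=0$ for the moment, and let $\mathbb U_0$ be the Koopman operator of the resulting chain. The intervals $J_j=[10j-4,10j+4]$ and $I_j=[10j-4,10j+14]$ are invariant. We claim that, for small $\delta_0$, every stationary law $\pi$ on any $I_j$ satisfies
\begin{equation}
\Big|\int\bar\sigma\,d\pi\Big|<\frac1{100}. \label{balance}
\end{equation}
Every point between $J_j$ and $J_{j+1}$ enters $J_{j+1}$ with positive probability. So $\pi$ gives no mass to this gap, and it suffices to treat one interval $J_j$. After translation, the chain is $u\mapsto u+\delta H_w(u)$ on $[-4,4]$, with a constant $\delta\le\delta_0$.

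These maps are increasing. Some word sends $4$, and hence the whole interval, below $0$. Reversing the signs $\zeta$ gives a word that sends the interval above $0$. For increasing random maps of an interval with this splitting property, the stationary law is unique \cite{DF}. It is therefore symmetric. Call it $\pi_\delta$.

For smooth $f$ we have $\mathbb U_0f-f=\delta f'\bar H+O(\delta^2)$, and the left side has zero integral. Taking $f'=\bar H$ shows that $\pi_\delta$ concentrates at $\{0,\pm3\}$ as $\delta\to0$. Next take $f$ even, equal to $u^2$ on $[0,1]$, nondecreasing on $[1,2]$, and constant beyond $2$. Then $\mathbb U_0f-f$ is at least a positive constant times $\delta^2$ for $|u|\le1/2$. It is at least $-O(\delta^2)$ for $1/2\le|u|\le5/2$, and zero elsewhere. Thus
\[
\pi_\delta\{|u|\le\tfrac12\}\le\mathrm{const}\cdot\pi_\delta\{\tfrac12\le|u|\le\tfrac52\}\to0 .
\]
The function $\bar\sigma$ takes opposite constant values on $[-4,-2]$ and $[2,4]$. By symmetry, $|\int\bar\sigma\,d\pi_\delta|\le\pi_\delta\{|u|<2\}\to0$. This proves (\ref{balance}).

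For each $j$ there is an $N$ such that $|N^{-1}\sum_{l<N}\mathbb U_0^l\bar\sigma|<1/100$ on $I_j$. Otherwise a limit of averaged laws would contradict (\ref{balance}). Put $\Phi_j=\sum_{l<N}(1-\frac{l+1}N)\mathbb U_0^l\bar\sigma$. This function is continuous, and $\bar\sigma+\mathbb U_0\Phi_j-\Phi_j$ equals the preceding average. Hence
\begin{equation}
|\bar\sigma+\mathbb U_0\Phi_j-\Phi_j|<1/100\quad\text{on }I_j . \label{corr}
\end{equation}

\emph{Step 4: choice of the leaks.} Let $M_j=1+\sum_{i\le j}\sup_{I_i}|\Phi_i|$. These numbers do not depend on the leaks. Choose $\epsilon_j>0$ so small that two conditions hold. First, (\ref{corr}) remains true on $[10j-4,10j+6]$ for the chain with leaks. Second, no solution passes from $u\le10j+4$ to $u\ge10j+6$ in fewer than $M_{j+1}^4$ steps. By monotonicity, it suffices to check the second condition from $u=10j+4$. Both conditions then involve only $\epsilon_j$, and they hold for small $\epsilon_j$ by continuity.

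Define $j(n)$ by $u_n\in[10j(n)-4,10j(n)+6)$. This sequence is nondecreasing, and $M_{j(n)}\le n^{1/4}$ once $j(n)\ge j(0)+2$. Put
\[
Y_n=\sigma_{\xi_n}(u_n)+\Phi_{j(n)}(u_{n+1})-\Phi_{j(n)}(u_n).
\]
The conditional mean of $Y_n$ has absolute value less than $1/100$, and $|Y_n|=O(n^{1/4})$ with a constant depending only on $u_0$. The terms in $\Phi$ telescope while $j(n)$ is constant, so their sum up to time $n$ is at most $2M_{j(n)}$ in absolute value. The strong law for martingales gives
\[
\limsup_n\Big|\frac1n\sum_{l<n}\sigma_{\xi_l}(u_l)\Big|\le\frac1{100}\quad\text{a.s.}
\]
Apply Lemma \ref{lem:tri} with $d=2$ and $\eta=1/50$. Since $1/4-6/50>1/8$, we obtain $|v_n|\le Ke^{-n/8}|v_0|$, where $K$ is a.s. finite and does not depend on $v_0$. Together with $u_n\to\infty$, this proves 3). The same bound and $|y_n|\le e^{10}|y_0|$ prove 4).
\end{IEEEproof}

The origin in Theorem \ref{th:example} is a.e. almost sure stable. It is not stable in probability, because the system is linear and unstable on the plane $y=0$. Without noise there is no such example: by the center-stable manifold theorem, a fixed point of a local diffeomorphism with an unstable eigenvalue attracts only a null set.

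\section{Conclusions}\label{sec:concl}
For smooth systems with invertible Jacobian and finitely many noise values, robust a.e. stability requires a positive causal Lyapunov exponent, and positivity can always be verified by finitely many linear programs. The condition is sufficient when the complement of the local attraction region is thin. For planar diffeomorphisms it is exactly what must be added to a.e. stability. The ordinary Lyapunov exponent does not decide a.e. stability, even at an equilibrium of a smooth undisturbed system.

Three questions remain. We have no complete criterion for sets that are not thin, in dimension three and higher or for noninjective planar maps. We give no a priori bound on the mesh at which the test succeeds, so failure at one mesh proves nothing. Finally, the example of Theorem \ref{th:example} uses functions that vanish to infinite order, and we do not know whether a real analytic example exists.

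\end{document}
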